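# Hidden Knockoffs in Compressive Sensing: The Sample Cost of Model-Free FDR Control with One Fixed Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive sensing is often applied to a whole labelled data set, with every signal passing through the same $m\times n$ matrix. We ask whether the features that influence the label can still be selected with the guarantee of model-X knockoffs: finite-sample false discovery rate (FDR) control, for the given matrix and every conditional law of the label. We assume i.i.d. features with a known nondegenerate law.

For unit-norm, pairwise nonparallel columns we prove a dichotomy. A label equal to one feature can be traced to that feature under every non-Gaussian law, even when $m=2$. Under the Gaussian law this is possible, at levels below $1/2$, exactly when the feature has leverage above $1/2$.

For bounded features with a bounded density, a fixed number of relevant features and large $n/m$, every matrix needs $e^{\Omega(n/m)}$ samples for most supports. For Gaussian matrices we find the exact cost, $\exp\{(\Lambda+o(1))n/m\}$, where $\Lambda$ is explicit in the complex zeros of the features' moment generating function. This holds when $\log n=o(m)$ and $\log\log n=o(n/m)$, under a non-cancellation condition that all linear models satisfy. Uniform features have $\Lambda=\pi^2/3$.

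## 1 Introduction

Compressive sensing (CS) records a signal $\mathbf x\in\mathbb R^n$ through $m\ll n$ linear measurements $\mathbf y=\mathbf A\mathbf x$ [2]. Zhang and Xiong [1] propose to combine it with knockoff filters [3, 4], so that the coordinates reported by a known, fixed sensor carry an FDR guarantee.

Their real-data study pads each record with many noise features, compresses all records with one matrix, and predicts a label from the reconstructions. The aim is to separate informative features from noise features. Since the noise features are not zero, a natural meaning of "support" there is the set of features that influence the label. We study this version of their problem. Existing theory leaves three gaps.

- **Fixed-X knockoffs degenerate.** For $m<n$ we have $\lambda_{\min}(\mathbf A^\top\mathbf A)=0$. The separation vector in [1, Algorithm 1] is then zero, and the knockoff Gram conditions force $\tilde{\mathbf A}=\mathbf A$.
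- **Model-X knockoffs need the features.** A reconstructed coordinate mixes many true ones, so an irrelevant feature can inherit dependence on the label.
- **The cost is unknown.** It is not clear whether more samples can compensate for compression.

Our contributions, all for i.i.d. features, are as follows.

- **A Gaussian barrier (Theorem 1).** For unit-norm, pairwise nonparallel columns, only the Gaussian law can completely hide a feature that equals the label. For bounded features, one valid procedure consistently recovers every support whose columns are linearly independent.
- **An explicit algorithm (Theorem 2).** For bounded features, we exponentiate the marginal statistics $\mathbf A^\top\mathbf y$ at a complex zero of the moment generating function. This gives finite-sample FDR control for every matrix with nonzero columns.
- **A lower bound for every matrix (Theorem 3).** For bounded features with a bounded density, most supports of a fixed size need exponentially many samples in $n/m$.
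- **The exact exponent (Theorem 4 and Proposition 1).** For such features and Gaussian matrices, the algorithm has the optimal exponent, under the growth and non-cancellation conditions stated above.

The lower bounds share one mechanism. After compression, the irrelevant features together contain an almost exact knockoff of the relevant ones, and the label could equally have been generated from that copy.

## 2 Related Work

### 2.1 Compressive Sensing and Support Recovery

Prediction from compressed features is studied in [5, 6], without error control for individual features. Learning from a few attributes per sample [7] allows the observed coordinates to vary. For one sparse signal, Chen, Li, Tian and Zhu [8] show that selection is harder when the signal and noise may depend on the matrix. FDR control for a single array snapshot is considered in [9].

### 2.2 Statistical Knockoffs for Variable Selection

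With observed features of known law, model-X knockoffs control the FDR for every conditional law of the label [4]. Ke, Liu and Ma [10] analyse the power of knockoff filters in linear models. Shah and Peters [11] show that conditional independence cannot be tested without distributional assumptions. In our setting the feature law is known, and the difficulty comes from compression alone.

### 2.3 Non-Gaussian Identification

Non-Gaussianity restores identifiability in errors-in-variables and linear factor models [12, 13], and it permits higher-order orthogonal moments [14]. Those results concern structured models, whereas our null hypothesis allows any dependence on the other features. Cramér's theorem says that a Gaussian law has only Gaussian factors. Work of Sapogov and Maloshevskii shows that this statement is only logarithmically stable (see [15]). Lemma 4 is a quantitative instance of that instability.

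### 2.4 Discussion

Several of our tools have earlier sources. Real zeros of characteristic functions underlie dithering [16]. The rate function $J$ below describes a phase boundary of the random energy model at complex temperature [17]. Lemma 7 uses correlation rounding [18] and the second-moment method for Gaussian projections [19, 20]. To our knowledge, the dichotomy and the sample-size bounds are new.

## 3 Framework and Algorithms

### 3.1 Framework Overview

The coordinates of $\mathbf x$ are i.i.d. with a known nondegenerate law $\mu$. A *response* is a conditional law of a real label $L$ given $\mathbf x$. Its *support* is
$$S=\{j:\ L\text{ and }x_j\text{ are not conditionally independent given }\mathbf x_{-j}\}.$$
Because the features are independent, $j\notin S$ exactly when $x_j$ is independent of $(\mathbf x_{-j},L)$. For the same reason, the response depends on $\mathbf x$ only through $\mathbf x_S$.

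The known matrix $\mathbf A$ has columns $\mathbf a_j$, and $\mathbf P$ is the orthogonal projection onto its row space. The *leverage* of feature $j$ is $P_{jj}$. We observe $N$ independent copies of $(\mathbf y,L)$, where $\mathbf y=\mathbf A\mathbf x$. Fix $q\in(0,1)$. A possibly randomized selector $\hat S$ is *valid* if, for this matrix,
$$\mathbb E\frac{|\hat S\setminus S|}{|\hat S|\vee1}\le q\qquad\text{for every response.}$$

Write $M(t)=\mathbb Ee^{tx_1}$. If $\mu$ has bounded support, then $M$ is entire of exponential type. It has complex zeros, since otherwise Hadamard's theorem would give $M(t)=e^{ct}$. Define
$$J(\alpha+i\beta)=\begin{cases}\alpha^2+\beta^2,&|\alpha|\le|\beta|,\\ (|\alpha|+|\beta|)^2/2,&|\alpha|\ge|\beta|,\end{cases}\qquad \Lambda=\min_{M(\zeta)=0}J(\zeta)\in(0,\infty).$$

Dot products of complex vectors are bilinear. The density of $\mathcal N(0,v\mathbf I)$ is $\gamma_v$. We use the Hellinger distance $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ and the total variation distance $\mathrm{TV}$, and apply both to random vectors through their laws. Recall that $H^2/2\le\mathrm{TV}\le H$, that $H^2$ is subadditive over products, and that Markov kernels contract both distances.

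### 3.2 Hidden Knockoffs

For an index set $S$, put
$$\Delta(\mathbf A,S)=\inf_{\mathbf R}H\big(\mathbf A_{S^c}\mathbf x_{S^c},\ \mathbf A_S\tilde{\mathbf x}_S+\mathbf R\big),$$
where $\tilde{\mathbf x}_S\sim\mu^{\otimes S}$ and $\mathbf R$ is any random vector independent of it. When $\Delta$ is small, the contribution of the other features nearly contains an independent copy of the features in $S$. We call this copy a *hidden knockoff*.

### 3.3 FDR-Controlled Support Recovery

Our first selector works for any $\mu$. Let $\mathcal D$ be the law of $(\mathbf y,L)$ and $\mathcal D_N$ its empirical version. Let $\mathcal C_j$ be the set of probability laws on $\mathbb R^{m+1}$ having the law of $(\mathbf a_jx_j,0)$ as a convolution factor. Measure the distance between two laws by the $L^2(\gamma_1)$ distance between their characteristic functions. Set
$$\hat S=\big\{j:\ \operatorname{dist}(\mathcal D_N,\mathcal C_j)^2>1/(q\sqrt N)\big\}.\tag{1}$$

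Our second selector is explicit. It needs bounded features, nonzero columns and a zero $\zeta=\alpha+i\beta$ of $M$. By conjugating $\zeta$, and replacing $\mathbf x$ by $-\mathbf x$ if necessary, we take $\alpha\ge0$ and $\beta>0$. Let $r_1,r_2,\dots$ enumerate the rationals.

**Algorithm 1 (Complex-zero filter).** The inputs are the data, $\mathbf A$, $M$, $\zeta$, $q$ and a margin $\eta>0$.

1. Put $u=\alpha+\beta+\eta$ and $u'=\min(2\alpha,\alpha+\beta)$. For each $j$, put
$$c_{ji}=\frac{\mathbf a_j\cdot\mathbf a_i}{\|\mathbf a_j\|^2},\qquad \kappa_j=\sum_ic_{ji}^2,\qquad M_j(t)=\prod_iM(tc_{ji}).$$
2. For each sample, compute $Z_j=\mathbf a_j\cdot\mathbf y/\|\mathbf a_j\|^2$ and $T_j=e^{\zeta Z_j}\mathbf 1\{Z_j\le u\kappa_j\}$.
3. For $k\le N$, let $W_{jk}$ be the sample mean of $T_j\mathbf 1\{L\le r_k\}$.
4. Put $g_k=\log(2^{k+2}n^2/q)$ and
$$e_j=e^{-(u-\alpha)u\kappa_j}M_j(u),\qquad b_j=e^{\alpha u\kappa_j},\qquad v_j=e^{(2\alpha-u')u\kappa_j}M_j(u'),$$
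$$\rho_{jk}=2\sqrt{v_jg_k/N}+2b_jg_k/N.$$
5. Return $\hat S=\{j:\ |W_{jk}|>e_j+\rho_{jk}\text{ for some }k\le N\}$.

### 3.4 Discussions

**Remark 1 (Scope).** Our lower bounds apply to all selectors, including those that first reconstruct the signals and then run a knockoff filter. They persist under independent measurement noise, because an analyst could add that noise. Validity is required for the installed matrix and for all responses, sparse or not.

## 4 Main Results

**Assumption 1 (Feature law).** The law $\mu$ has mean zero, variance one, support in $[-B,B]$ and a density bounded by $B$.

A *Gaussian matrix* has i.i.d. $\mathcal N(0,1/m)$ entries and is drawn once, independently of the support. In asymptotic statements, $\mu$, $q$ and $s=|S|$ are fixed. A *fixed response* has a conditional law given $\mathbf x_S$ that does not vary with $n$. It *does not cancel* a zero $\zeta$ if
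$$\mathbb P\big(\mathbb E[e^{\zeta x_j}\mid L]\ne0\big)>0\qquad\text{for every }j\in S.\tag{2}$$
Section 5 verifies (2) for all linear models. Theorems 2 and 4 together give our main quantitative result.

**Proposition 1 (Exact exponent).** *Let Assumption 1 hold and let $\mathbf A$ be a Gaussian matrix, with $n\to\infty$, $\log n=o(m)$ and $\log\log n=o(n/m)$. Take a fixed response that does not cancel some zero $\zeta$ with $J(\zeta)=\Lambda$. For every $\varepsilon>0$, the following hold in probability over $\mathbf A$.*

1. *If $N\ge e^{(\Lambda+\varepsilon)n/m}$, Algorithm 1 with this zero and a small fixed margin is valid and has $\mathbb P(\hat S=S\mid\mathbf A)\to1$.*
2. *If $N\le e^{(\Lambda-\varepsilon)n/m}$, every valid selector has $\mathbb P(\hat S\neq\emptyset\mid\mathbf A)\le2q+o(1)$.*

### 4.1 FDR Control and Hidden Knockoffs

**Lemma 1 (Validity).** *The probability of any false discovery is at most $q/\sqrt N$ for selector (1), and at most $q/n$ for Algorithm 1. Hence both are valid.*

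*Proof.* If $j\notin S$, then $\mathcal D\in\mathcal C_j$. Since $\mathbb E\operatorname{dist}(\mathcal D_N,\mathcal D)^2\le1/N$, Markov's inequality gives the first claim.

For the second, $Z_j=\sum_ic_{ji}x_i$ has moment generating function $M_j$. Since $u>\alpha\ge0$ and $u'\le2\alpha$,
$$\mathbb E|T_j-e^{\zeta Z_j}|\le e_j,\qquad |T_j|\le b_j,\qquad \mathbb E|T_j|^2\le v_j.$$
Bernstein's inequality for the real and imaginary parts gives
$$\mathbb P(|W_{jk}-\mathbb EW_{jk}|>\rho_{jk})\le4e^{-g_k}.\tag{3}$$
If $j\notin S$, then $x_j$ is independent of $(Z_j-x_j,L)$. Thus $\mathbb E[e^{\zeta Z_j}\mathbf 1\{L\le r_k\}]$ contains the factor $M(\zeta)=0$, and $|\mathbb EW_{jk}|\le e_j$. Now sum (3) over $j$ and $k$. ∎

**Lemma 2 (Hidden knockoffs prevent discovery).** *For every response with support contained in a set $S$, every valid selector satisfies*
$$\mathbb P(\hat S\ne\emptyset)\le2q+2\sqrt N\,\Delta(\mathbf A,S).$$

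*Proof.* Write the response as $Q(\mathbf x_S,\cdot)$. Put $\mathbf V=\mathbf A_{S^c}\mathbf x_{S^c}$ and $\mathbf V'=\mathbf A_S\tilde{\mathbf x}_S+\mathbf R$, with $\mathbf V'$ independent of $\mathbf x_S$. Let $K(\mathbf v,\cdot)$ be a conditional law of $\tilde{\mathbf x}_S$ given $\mathbf V'=\mathbf v$, defined for every $\mathbf v$. Define a second response by drawing $\boldsymbol\xi\sim K(\mathbf V,\cdot)$ and then $L\sim Q(\boldsymbol\xi,\cdot)$. Its support lies in $S^c$.

Under either response, the law of $(\mathbf y,L)$ is the image of the law of $\mathbf V$ under a Markov kernel. Apply the two kernels to $\mathbf V'$ instead. Both produce the measurement $\mathbf A_S(\mathbf x_S+\tilde{\mathbf x}_S)+\mathbf R$. One generates the label from $\mathbf x_S$ and the other from $\tilde{\mathbf x}_S$, so the two outputs have the same law.

The two actual laws are therefore within Hellinger distance $2H(\mathbf V,\mathbf V')$. Their $N$-fold products are within total variation $2\sqrt NH(\mathbf V,\mathbf V')$. Finally,
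$$\mathbf 1\{\hat S\ne\emptyset\}=\frac{|\hat S\setminus S|}{|\hat S|\vee1}+\frac{|\hat S\cap S|}{|\hat S|\vee1}.$$
The first term has mean at most $q$ under the first response, and the second has mean at most $q$ under the second response. Take the infimum over $\mathbf R$. ∎

### 4.2 Support Recovery and the Gaussian Barrier

In this subsection $\mathbf A$ is fixed and Assumption 1 is not imposed.

**Theorem 1 (Gaussian dichotomy).** *Let the columns of $\mathbf A$ have unit norm, with no two parallel. Selector (1) has $\mathbb P(\hat S=S)\to1$ as $N\to\infty$ in each of these cases:*

- *(a) $\mu$ is not Gaussian and $L=x_j+\sigma G$, with $\sigma\ge0$ and $G$ an independent standard normal variable;*
- *(b) $\mu$ has bounded support and the response is arbitrary, subject to $\mathbf A_S$ having linearly independent columns;*
- *(c) $\mu$ is Gaussian, $P_{jj}>1/2$ and $L=x_j$.*

*Conversely, if $\mu$ is Gaussian and the support satisfies $\|\mathbf P_{SS}\|\le1/2$, then every valid selector has $\mathbb P(\hat S\ne\emptyset)\le2q$ for every $N$.*

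Since $\sum_jP_{jj}\le m$, fewer than $2m$ features fall under (c). Part (a) rests on the following characterization, which needs no moment assumption.

**Lemma 3.** *Let $\mathbf a,\mathbf b_1,\dots,\mathbf b_k$ be unit vectors with $\mathbf b_i\ne\pm\mathbf a$. Let $x,x_1,\dots,x_k$ be i.i.d. with law $\mu$. If*
$$\mathbf V:=\sum_i\mathbf b_ix_i+\sigma G\mathbf a\overset d=\mathbf ax+\mathbf R$$
*with $\mathbf R$ independent of $x$, then $\mu$ is Gaussian.*

*Proof.* Subtract independent copies on both sides. By Cramér's theorem [15], it suffices to treat symmetric $\mu$ and $\mathbf R$.

*Step 1: all moments are finite.* Put $T(z)=\mathbb P(|x|>z)$, and choose $r$ with $\mathbb P(\|\mathbf R\|\le r)\ge1/2$. With probability at least $T(z)/2$, the vector $\mathbf V$ lies within $r$ of the line $\mathbb R\mathbf a$ and has $|\mathbf a\cdot\mathbf V|>z-r$.

For large $z$, this event forces $|\sigma G|>z/4$ or $\max_i|x_i|\ge z/(2k)$. In the latter case a second $|x_i|$ must also be of order $z$, because no $\mathbf b_i$ lies on that line. So for some $c\in(0,1)$ and all large $z$,
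$$T(z)\le2\mathbb P(|\sigma G|>z/4)+k^2T(cz)^2.$$
Since $T(z)\to0$, for each $p$ we eventually have $z^pT(z)\le1+\frac12(cz)^pT(cz)$. Hence $z^pT(z)$ is bounded.

*Step 2: $M$ is finite near zero.* Choose $\rho\in(0,1)$ with $|\mathbf a\cdot\mathbf b_i|\le\rho$ for all $i$. Let $F_d(t)=\sum_{l\le d}t^l\,\mathbb Ex^l/l!$, which has nonnegative coefficients. By symmetry, every even moment of $x$ is at most that of $\mathbf a\cdot\mathbf V$. Therefore
$$F_d(t)\le e^{\sigma^2t^2/2}F_d(\rho t)^k\qquad(t\ge0).\tag{4}$$
Choose $d_0$ with $k\rho^{d_0}\le1/4$, and then $t_0>0$ with $e^{\sigma^2t_0^2/2}F_{d_0}(t_0)^k\le e^{1/4}$. For $d>d_0$ put $E_d=F_d-F_{d_0}$. We have $F_d(\rho t)\le F_{d_0}(t)(1+\rho^{d_0}E_d(t))$. Thus (4) gives
$$1+E_d(t)\le e^{(1+E_d(t))/4}\qquad(0\le t\le t_0).$$
This excludes $E_d(t)=1$. Since $E_d(0)=0$, continuity gives $E_d(t_0)<1$ for all $d$. Hence $M(t_0)<\infty$.

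*Step 3: $M$ has finite order and no zeros.* Letting $d\to\infty$ in (4) gives $\log M(t)\le\sigma^2t^2/2+k\log M(\rho t)$. By iteration, $\log M$ is finite on $\mathbb R$ and grows at most polynomially. So $M$ is entire of finite order.

The moment generating function of $\mathbf R$ is then entire too, and
$$e^{\sigma^2(\mathbf a\cdot\mathbf t)^2/2}\prod_iM(\mathbf b_i\cdot\mathbf t)=M(\mathbf a\cdot\mathbf t)\,\mathbb Ee^{\mathbf t\cdot\mathbf R}\qquad(\mathbf t\in\mathbb C^m).$$
If $M(\zeta)=0$, the left side vanishes on the hyperplane $\mathbf a\cdot\mathbf t=\zeta$. One of its factors must then vanish identically there. This is impossible, because each $\mathbf b_i\cdot\mathbf t$ takes the value $0$ on that hyperplane.

By Hadamard's theorem, $M$ is the exponential of a polynomial. Marcinkiewicz's theorem [15] says that such a law is Gaussian. ∎

*Proof of Theorem 1.* The set $\mathcal C_j$ is closed. Indeed, convergence in our distance to a probability law implies weak convergence. The complementary convolution factors are then tight and have a convergent subsequence. By Lemma 1, it suffices to show $\mathcal D\notin\mathcal C_j$ for each $j\in S$. Suppose that $\mathcal D\in\mathcal C_j$.

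In cases (a) and (c), apply the map $(\mathbf y,L)\mapsto\mathbf y-\mathbf a_jL$. It shows that $\sum_{i\ne j}\mathbf a_ix_i-\sigma G\mathbf a_j$ has $\mathbf a_jx_j$ as a factor, with $\sigma=0$ in (c). In (a) this contradicts Lemma 3.

For Gaussian $\mu$, the vector $\mathbf A_{S^c}\mathbf x_{S^c}$ has $\mathbf A_S\mathbf x_S$ as a factor exactly when $\mathbf A_{S^c}\mathbf A_{S^c}^\top\succeq\mathbf A_S\mathbf A_S^\top$. This says that $\|\mathbf v_S\|^2\le\|\mathbf v\|^2/2$ for all $\mathbf v$ in the row space, or equivalently $\|\mathbf P_{SS}\|\le1/2$. This proves (c), and Lemma 2 gives the converse statement.

In case (b), let $\mu$ be supported in $[-B,B]$. For bounded measurable $h$, put $\Xi(\boldsymbol\theta)=\mathbb E[h(L)e^{\boldsymbol\theta\cdot\mathbf x_S}]$. Computing $\mathbb E[h(L)e^{\mathbf t\cdot\mathbf y}]$ in two ways gives
$$\Xi(\mathbf A_S^\top\mathbf t)\prod_{i\notin S}M(\mathbf a_i\cdot\mathbf t)=M(\mathbf a_j\cdot\mathbf t)\,\Upsilon(\mathbf t)$$
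for an entire function $\Upsilon$.

Let $\zeta$ be a zero of $M$ of order $d$. As in Step 3, the product over $i\notin S$ is nonzero on a dense subset of the hyperplane $\mathbf a_j\cdot\mathbf t=\zeta$. Also $\mathbf A_S^\top$ is onto. By continuity, $\Xi$ and its first $d-1$ derivatives in $\theta_j$ vanish whenever $\theta_j=\zeta$. Hence, for fixed real $\boldsymbol\theta_{-j}$, the function $\Phi(\theta_j)=\Xi(\boldsymbol\theta)/M(\theta_j)$ is entire.

This function is bounded on the real axis. In each of the right and left half-planes it is a quotient of bounded analytic functions, as one sees by multiplying numerator and denominator by $e^{\mp B\theta_j}$. Krein's theorem [21, Chapter 6] states that a nonzero entire function with this quotient property has exponential type
$$\max_\pm\ \limsup_{r\to\infty}r^{-1}\log|\Phi(\pm r)|.$$
So $\Phi$ has type zero. Being bounded on a line, it is constant by the Phragmén–Lindelöf principle.

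Thus $\Xi(\boldsymbol\theta)=M(\theta_j)\,\Xi(0,\boldsymbol\theta_{-j})$ for all $h$ and all real $\boldsymbol\theta$. This makes $x_j$ independent of $(\mathbf x_{S\setminus j},L)$, and hence of $(\mathbf x_{-j},L)$. That contradicts $j\in S$. ∎

### 4.3 Sample Size of the Complex-Zero Filter

**Theorem 2 (Upper bound).** *Let $\mu$ have bounded support, mean zero and variance one. Take a fixed response that does not cancel $\zeta$. Suppose that $\kappa=n/m\to\infty$ and that, for each $j\in S$,*
$$\kappa_j/\kappa\to1,\qquad\max_{i\ne j}|c_{ji}|\to0.\tag{5}$$
*If $\alpha\eta<\varepsilon$ and $N\ge e^{(J(\zeta)+\varepsilon)\kappa}\log n$, then Algorithm 1 has $\mathbb P(\hat S=S)\to1$. Gaussian matrices satisfy (5) in probability when $\log n=o(m)$.*

*Proof.* For a Gaussian matrix, given $\mathbf a_j$, the $c_{ji}$ with $i\ne j$ are independent $\mathcal N(0,1/(m\|\mathbf a_j\|^2))$ variables. This gives the last claim.

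Fix $j\in S$. By (2), some fixed $k$ has $\mathbb E[e^{\zeta x_j}\mathbf 1\{L\le r_k\}]\ne0$. Near zero, $\log M(t)=t^2/2+O(|t|^3)$. Hence (5) gives, for each fixed complex $t$,
$$\prod_{i\notin S}M(tc_{ji})=e^{(t^2/2+o(1))\kappa}.$$
Since $c_{ji}\to0$ for the other indices $i\in S$, it follows that
$$D:=\big|\mathbb E[e^{\zeta Z_j}\mathbf 1\{L\le r_k\}]\big|=e^{((\alpha^2-\beta^2)/2+o(1))\kappa}.$$
The same expansion gives $e_j=e^{((\alpha^2-(\beta+\eta)^2)/2+o(1))\kappa}=o(D)$, and
$$\frac{b_j}D=e^{((\alpha+\beta)^2/2+\alpha\eta+o(1))\kappa},\qquad \frac{v_j}{D^2}=e^{(J(\zeta)+(\alpha-\beta)_+\eta+o(1))\kappa}.$$
Because $(\alpha+\beta)^2/2\le J(\zeta)$ and $g_k=O(\log n)$, we get $\rho_{jk}=o(D)$. Also $|\mathbb EW_{jk}|\ge D-e_j$. By (3), $j$ is selected with probability tending to one. Lemma 1 controls the false selections. ∎

### 4.4 Constructing Hidden Knockoffs

Assumption 1 holds for the rest of Section 4. We first show that a wide, nearly Gaussian variable almost has $\mu$ as a factor. Let $\phi_{v,b}$ be the density of $\mathcal N(0,v)$ conditioned on $[-b,b]$.

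**Lemma 4 (Approximate factorization).** *Fix $v>0$ and $0<\lambda<\Lambda$. For every sufficiently large $b$, and then all sufficiently large $k$, some probability law $\nu$ satisfies*
$$H^2(\phi_{v,b}^{*k},\ \mu*\nu)\le e^{-\lambda vk}.$$

*Proof.* In this proof put $\kappa=vk$, $p=\phi_{v,b}^{*k}$ and $u=z/\kappa$. Constants do not depend on $k$ or $z$.

Choose $\lambda<\lambda_1<\lambda_2<\Lambda$, and put $u_1=\sqrt{2\lambda_1}$. The set $\mathcal R=\{J\le\lambda_2\}$ is the convex hull of the disc $|t|\le\sqrt{\lambda_2}$ and the points $\pm\sqrt{2\lambda_2}$. It contains no zero of $M$. For $|u|\le u_1$, it contains
$$\tau(u)=u/2+i\sqrt{\lambda_2-u^2/4}.$$

Fix $\eta>0$, small in terms of $\lambda,\lambda_1,\lambda_2$. As $b\to\infty$, the moment generating function $M_\phi$ of $\phi_{v,b}$ tends to $e^{vt^2/2}$ uniformly on vertical strips. So for large $b$:

- (i) On $|t|\le2\sqrt{2\lambda_2}$ we have $M_\phi=e^{v\Psi}$, with $\Psi$ analytic and real on the real axis. Each of $|\Psi-t^2/2|$, $|\Psi'-t|$ and $|\Psi''-1|$ is at most $\eta$ there.
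- (ii) If $|u|\le u_1$, $\operatorname{Re}t=u/2$ and $|t|^2\ge\lambda_2$, then $|M_\phi(t)|\le e^{v(u^2/4-\lambda_2/2+\eta)}$.

For $F\in\{1,1/M\}$ and $|u|\le u_1$, define
$$I_F(z)=\frac1{2\pi i}\int_{\overline{\tau(u)}}^{\tau(u)}F(t)e^{\kappa(\Psi(t)-tu)}\,dt,\qquad E(u)=e^{-\kappa(u^2/4+\lambda_2/2-\eta)}.$$
The integral is taken along any path in $\mathcal R$, and it is real.

*Step 1: inversion.* Apply Fourier inversion to $p$ on the line $\operatorname{Re}t=u/2$. Outside the segment joining $\overline{\tau(u)}$ to $\tau(u)$, bound $k-2$ factors of $M_\phi$ by (ii). Integrate the other two using Plancherel's identity. This gives
$$p(z)=I_1(z)+O(E(u)).\tag{6}$$

*Step 2: positivity.* Let $\theta$ be the real solution of $\Psi'(\theta)=u$. Then $|\theta-u|\le\eta$, so $\theta\in\mathcal R$. Integrate along the two segments that meet at $\theta$.

We have $|\tau(u)-u|^2=\lambda_2$ and $\operatorname{Re}(\tau(u)-u)^2\le\lambda_1-\lambda_2<0$. For small $\eta$, the unit direction $\omega$ from $\theta$ to $\tau(u)$ therefore has $\operatorname{Re}\omega^2\le-c$, where $c=(\lambda_2-\lambda_1)/(2\lambda_2)$. By (i), on that segment,
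$$\operatorname{Re}\big[\Psi(\theta+\varrho\omega)-\Psi(\theta)-u\varrho\omega\big]\le-c\varrho^2/4.$$
Rescale $\varrho$ by $\sqrt\kappa$ and apply dominated convergence, using $\int_0^\infty e^{a\omega^2\varrho^2/2}\omega\,d\varrho=i\sqrt{\pi/(2a)}$ for $a>0$. Uniformly in $|u|\le u_1$,
$$I_F(z)=(F(\theta)+o(1))\frac{e^{\kappa(\Psi(\theta)-\theta u)}}{\sqrt{2\pi\kappa\Psi''(\theta)}}.$$
Here $\Psi(\theta)-\theta u\ge-u^2/2-\eta$. Since $u^2/4\le\lambda_1/2<\lambda_2/2$, the error in (6) is exponentially smaller than $I_1(z)$ for small $\eta$. For large $k$ we conclude that
$$p(z)\ge e^{-\kappa(u^2/2+2\eta)},\qquad 0<I_{1/M}(z)\le Cp(z).\tag{7}$$

*Step 3: convolution.* Put $r(z)=I_{1/M}(z)$ for $|z|\le u_1\kappa$, and $r(z)=0$ otherwise. Let $|z|\le u_1\kappa-B$ and $|x|\le B$. The endpoints of the integral defining $r(z-x)$ are within $O(1/\kappa)$ of those defining $r(z)$. On the short connecting segments the integrand is $O(E(u))$. Hence
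$$r(z-x)=\frac1{2\pi i}\int_{\overline{\tau(u)}}^{\tau(u)}\frac{e^{tx}}{M(t)}e^{\kappa(\Psi(t)-tu)}dt+O(E(u)).$$
Integrating against $\mu(dx)$ cancels $M$. By (6), $(\mu*r)(z)=p(z)+O(E(u))$.

By (7), the integral of $(\mu*r-p)^2/p$ over $|z|\le u_1\kappa-B$ is $O(\kappa e^{-\kappa(\lambda_2-4\eta)})$. Outside this interval, $p$ and $\mu*r$ have mass $O(e^{-\kappa(\lambda_1-\eta)})$. This follows from $r\le Cp$ and Chernoff's bound at $\pm u_1$. For small $\eta$ we obtain
$$\|\sqrt{\mu*r}-\sqrt p\|_2^2=o(e^{-\lambda\kappa}).$$
Normalizing $r$ to a probability density at most doubles the norm. ∎

The next lemma turns many rough Gaussian approximations into one exponentially accurate knockoff.

**Lemma 5 (Amplification).** *Fix $s\ge1$, $v>0$ and $0<\lambda<\Lambda$. There are $\delta>0$ and $K_0$ such that the following holds for every $m$ and every $\mathbf D\in\mathbb R^{m\times s}$. Let $\mathbf V_1,\dots,\mathbf V_K$ be independent, with $K\ge K_0$. Suppose each $\mathbf V_g$ is within total variation $\delta$ of $\mathbf U_g+\mathbf D\mathbf G$, where $\mathbf G\sim\mathcal N(0,v\mathbf I_s)$ is independent of $\mathbf U_g$. Then some $\mathbf R$ independent of $\tilde{\mathbf x}\sim\mu^{\otimes s}$ satisfies*
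$$H^2\Big(\sum_g\mathbf V_g,\ \mathbf D\tilde{\mathbf x}+\mathbf R\Big)\le e^{-\lambda vK}.$$

*Proof.* Choose $\lambda'<\Lambda$ and $\varepsilon>0$ with $(1-\varepsilon)\lambda'>\lambda$. Choose $\theta>0$ with $2\theta^\varepsilon\le e^{-2\lambda'v}$. Choose $b$ so large that Lemma 4 applies with $(2v,\lambda')$ and $\gamma_{2v}$ gives the cube $[-b,b]^s$ mass above $1-\theta/2$. Put $\phi=\phi_{2v,b}$.

The minimum of the laws of $\mathbf V_g$ and $\mathbf U_g+\mathbf D\mathbf G$ has a density $w_g\in[0,1]$ with respect to the latter. Put
$$f_{g,\mathbf u}(\mathbf t)=w_g(\mathbf u+\mathbf D\mathbf t)\gamma_v(\mathbf t).$$
Call $\mathbf u$ good if $\int(\gamma_v-f_{g,\mathbf u})\le\sqrt\delta$. By Markov's inequality, $\mathbf U_g$ is good with probability at least $1-\sqrt\delta$.

If $f$ and $f'$ come from two good points, then pointwise
$$f*f'=\gamma_{2v}-(\gamma_v-f)*\gamma_v-f*(\gamma_v-f')\ge\gamma_{2v}-2\sqrt\delta\,\gamma_v(0).$$
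For small $\delta$, this gives $f*f'\ge(1-\theta/2)\phi^{\otimes s}$, and also $(1-\sqrt\delta)^2\ge1-\theta/2$. So the law of $\mathbf V_g+\mathbf V_{g'}$ is a mixture in which a component of weight $1-\theta$ has the image of $\phi^{\otimes s}$ under $\mathbf D$ as a factor. Call a draw from this component a success.

Form $K'=\lfloor K/2\rfloor$ disjoint pairs, and put $k=\lceil(1-\varepsilon)K'\rceil$. The probability of fewer than $k$ successes is at most $(2\theta^\varepsilon)^{K'}\le e^{-2\lambda'vK'}$. Given at least $k$ successes, the total sum has the image of $(\phi^{*k})^{\otimes s}$ as a factor.

By Lemma 4, replacing $(\phi^{*k})^{\otimes s}$ by $(\mu*\nu)^{\otimes s}$ costs at most $se^{-2\lambda'vk}$ in $H^2$. The total Hellinger distance is at most $\sqrt2e^{-\lambda'vK'}+\sqrt s\,e^{-\lambda'vk}$. For large $K$ this is at most $e^{-\lambda vK/2}$. ∎

We also need to know that a few linear measurements reveal little about most coordinates.

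**Lemma 6 (Conditional domination).** *Let $\boldsymbol\xi\sim\mu^{\otimes d}$, and let $\mathbf F$ have $d$ columns and rank at most $r$, where $1\le r\le d$. There are a set $I$ with $|I|\le r$ and a function $\Gamma$ of $\mathbf F\boldsymbol\xi$ such that*
$$\operatorname{Law}(\boldsymbol\xi_{I^c}\mid\mathbf F\boldsymbol\xi)\le\Gamma\,\mu^{\otimes I^c},\qquad\mathbb E\Gamma\le(2eB^2d/r)^r.$$

*Proof.* The bound increases with $r$, and rank zero is trivial. So assume that $\mathbf F$ has exactly $r$ rows and that they are independent. Choose an $r$-set $I$ maximizing $|\det\mathbf F_I|$, and put $\mathbf w=\mathbf F_I^{-1}\mathbf F\boldsymbol\xi$.

Given $\boldsymbol\xi_{I^c}$, the vector $\mathbf w$ is a translate of $\boldsymbol\xi_I$, so its conditional density is at most $B^r$. By Bayes' formula we may take $\Gamma=B^r/p(\mathbf w)$, where $p$ is the density of $\mathbf w$. The vector $\mathbf w$ lies in a zonotope of volume
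$$(2B)^r\sum_{|T|=r}|\det(\mathbf F_I^{-1}\mathbf F_T)|\le(2B)^r\binom dr.$$
This volume bounds $\mathbb E[1/p(\mathbf w)]$. ∎

### 4.5 A Lower Bound for Every Matrix

**Theorem 3 (Exponential cost for all matrices).** *Under Assumption 1, for every $s\ge1$ and $\varepsilon>0$ there are $c,C>0$, depending only on $\mu,s,\varepsilon$, with the following property. If $n\ge Cm$ and $\mathbf A$ is any $m\times n$ matrix, then all but an $\varepsilon$ fraction of the $s$-element sets $S$ have $\Delta(\mathbf A,S)^2\le e^{-cn/m}$. For every response supported in such a set, every valid selector has*
$$\mathbb P(\hat S\ne\emptyset)\le2q+2\sqrt{Ne^{-cn/m}}.$$

*Proof.* Let $d=\ell m$, where $\ell$ is a large integer. For a set $T$ of size $d-1$ and $j\notin T$, define
$$\mathbf V_T=\mathbf A_T\mathbf x_T,\qquad\omega(t)=\mathrm{TV}(\mathbf V_T,\mathbf V_T+t\mathbf a_j),\qquad e(j,T)=\mathbb E\,\omega(x-x'),$$
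where $x,x'$ are independent with law $\mu$. By the triangle and Pinsker inequalities, $e(j,T)^2$ is at most twice the mutual information between $x_j$ and $\mathbf V_T+x_j\mathbf a_j$.

Fix a set $T'$ of size $d$, and apply Lemma 6 to $\mathbf A_{T'}$ with $r=m$. By independence, the mutual informations for $j\in T'\setminus I$ sum to at most that of $\mathbf x_{T'\setminus I}$. The latter is at most $\mathbb E\log\Gamma\le m\log(2eB^2\ell)$. Therefore
$$\frac1d\sum_{j\in T'}e(j,T'\setminus j)\le\frac1\ell+\sqrt{\frac{2\log(2eB^2\ell)}\ell}=:\varepsilon_\ell.\tag{8}$$

The density of $x-x'$ is continuous and positive at zero. So it is at least $c_0$ on $[-2c_0,2c_0]$ for some $c_0>0$. The function $\omega$ is even and subadditive. Averaging $\omega(t)\le\omega(t+h)+\omega(h)$ over $|h|\le c_0$ gives $\omega(t)\le e(j,T)/c_0^2$ for $|t|\le c_0$. Hence $\omega(t)\le C_1(1+|t|)e(j,T)$ for all $t$. For $S$ disjoint from $T$ and an independent standard normal vector $\mathbf G$, it follows that
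$$\mathrm{TV}(\mathbf V_T,\mathbf V_T+\mathbf A_S\mathbf G)\le2C_1\sum_{j\in S}e(j,T).\tag{9}$$

Draw $S$ uniformly. Then draw $K=\lfloor(n-s)/(d-1)\rfloor$ disjoint groups of size $d-1$ uniformly from its complement. By (8) and exchangeability, the right side of (9) has mean at most $2C_1s\varepsilon_\ell$ for each group.

Take $\delta$ from Lemma 5 with $v=1$ and $\lambda=\Lambda/2$. Fix $\ell$ so that $4C_1s\varepsilon_\ell/\delta\le\varepsilon$. By Markov's inequality, with probability at least $1-\varepsilon$ the distance in (9) is at most $\delta$ for at least half of the groups. In particular, such groups exist for all but an $\varepsilon$ fraction of the sets $S$.

For large $C$, Lemma 5 applies to these groups. Absorbing all remaining columns of $\mathbf A_{S^c}$ into $\mathbf R$ gives $\Delta^2\le e^{-\Lambda K/4}\le e^{-cn/m}$. Lemma 2 finishes the proof. ∎

### 4.6 The Sharp Lower Bound for Gaussian Matrices

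**Theorem 4 (Sharp converse).** *Let Assumption 1 hold and let $\mathbf A$ be a Gaussian matrix, with $m\to\infty$ and $n/m\to\infty$. Fix $\lambda\in(0,\Lambda)$ and a set $S$ of $s$ indices. With probability tending to one, $\Delta(\mathbf A,S)^2\le e^{-\lambda n/m}$. On that event, for every response supported in $S$, every valid selector has*
$$\mathbb P(\hat S\ne\emptyset\mid\mathbf A)\le2q+2\sqrt{Ne^{-\lambda n/m}}.$$

To obtain the exact exponent, we must extract almost all the variance of each group as a Gaussian factor.

**Lemma 7 (Conditional normal approximation).** *Fix $s$ and $\varepsilon\in(0,1/2)$. There is an integer $\ell$ with the following property. Let $d=\ell m$ and $\boldsymbol\xi\sim\mu^{\otimes d}$. Let $\mathbf F$ be deterministic with at most $m$ rows, and let $\mathbf Z$ be an independent $s\times d$ standard Gaussian matrix. Given $\mathbf Z$, the law of $(\mathbf Z\boldsymbol\xi/\sqrt d,\mathbf F\boldsymbol\xi)$ is within total variation $\delta_m(\mathbf Z,\mathbf F)$ of a law having $\mathcal N(0,(1-\varepsilon)\mathbf I_s)$, placed in the first $s$ coordinates, as a factor. Here $\mathbb E_{\mathbf Z}\delta_m\to0$ as $m\to\infty$, uniformly in $\mathbf F$.*

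*Proof.* All estimates below are uniform in $\mathbf F$.

*Step 1: decorrelation.* Let $\mathbf C=\operatorname{Cov}(\boldsymbol\xi\mid\mathbf F\boldsymbol\xi)$. By comparison with linear prediction, revealing $\xi_i$ decreases $\mathbb E\operatorname{tr}\mathbf C$ by at least $B^{-2}\mathbb E\sum_lC_{li}^2$. The best choice of $i$ decreases it by at least $\mathbb E\|\mathbf C\|_F^2/(B^2d)$. Initially $\mathbb E\operatorname{tr}\mathbf C\le d$. After appending at most $m$ coordinate rows to $\mathbf F$, we therefore have
$$\mathbb E\|\mathbf C\|_F^2\le B^2d^2/m.$$
It suffices to prove the lemma for this enlarged matrix.

Write $\langle\cdot\rangle$ for expectation given $\mathbf F\boldsymbol\xi$. Put
$$\bar{\boldsymbol\xi}=\langle\boldsymbol\xi\rangle,\qquad\mathbf w=(\boldsymbol\xi-\bar{\boldsymbol\xi})/\sqrt d,\qquad v=1-\|\bar{\boldsymbol\xi}\|^2/d,$$
and let $\mathbf w'$ be a conditionally independent copy of $\mathbf w$. Then
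$$\mathbb E(\mathbf w\cdot\mathbf w')^2\le B^2/m,\qquad\mathbb E(\mathbf w\cdot\bar{\boldsymbol\xi})^2/d\le B^3/\sqrt m.$$
Since $\|\boldsymbol\xi\|^2/d\to1$, both $\|\mathbf w\|^2-v$ and $\|\mathbf w-\mathbf w'\|^2-2v$ tend to zero in probability.

*Step 2: variance and small balls.* Fix $\eta\in(0,1/2]$ with $2B^2\eta\le\varepsilon/2$. Choose $\ell\ge4$ with $2B^2/\ell\le\varepsilon/2$ and $2\log(eB^2\ell)\le\eta\ell/2$. By Lemma 6 with $r=2m$, the event $\mathcal E=\{\Gamma\le e^{\eta d}\}$ has probability at least $1-e^{-\eta d/2}$.

On $\mathcal E$, Jensen's inequality and Hoeffding's lemma give, for every $\mathbf h$,
$$\mathbf h\cdot\bar{\boldsymbol\xi}_{I^c}\le\log\langle e^{\mathbf h\cdot\boldsymbol\xi_{I^c}}\rangle\le\eta d+B^2\|\mathbf h\|^2/2.$$
Taking $\mathbf h=\bar{\boldsymbol\xi}_{I^c}/B^2$ yields $\|\bar{\boldsymbol\xi}_{I^c}\|^2\le2B^2\eta d$. Also $\|\bar{\boldsymbol\xi}_I\|^2\le2mB^2$. Hence $v\ge1-\varepsilon$ on $\mathcal E$.

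Put $d'=|I^c|\ge d/2$. A ball of radius $t\sqrt d$ in $\mathbb R^{d'}$ has volume at most $(6t)^{d'}$. So on $\mathcal E$,
$$\langle\mathbf 1\{\|\mathbf w-\mathbf w'\|\le t\}\rangle\le e^{\eta d}(6Bt)^{d'}\le(17Bt)^{d'}.$$
Consequently $\langle\|\mathbf w-\mathbf w'\|^{-2s}\rangle$ is bounded on $\mathcal E$ for large $m$.

*Step 3: convergence of densities.* Put $\hat f(\mathbf t)=\langle e^{i\mathbf t\cdot\mathbf Z\mathbf w}\rangle$. On $\mathcal E$, Gaussian integration gives
$$\mathbb E_{\mathbf Z}\int|\hat f(\mathbf t)-e^{-v\|\mathbf t\|^2/2}|^2d\mathbf t=(2\pi)^{s/2}\Big\langle\|\mathbf w-\mathbf w'\|^{-s}-2(\|\mathbf w\|^2+v)^{-s/2}+(2v)^{-s/2}\Big\rangle.$$
The expression inside the angle brackets, multiplied by $\mathbf 1_{\mathcal E}$, tends to zero in probability by Step 1. It is bounded in $L^2$ by Step 2. Its mean therefore tends to zero.

By Plancherel's identity, on $\mathcal E$ the vector $\mathbf Z\mathbf w$ has a conditional density $f$, and $\|f-\gamma_v\|_2\to0$ in probability. The laws $\gamma_v$ with $1/2\le v\le1$ are tight, so $\int(\gamma_v-f)_+\to0$ in probability as well.

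Thus $(\mathbf Z\boldsymbol\xi/\sqrt d,\mathbf F\boldsymbol\xi)$ is close in mean total variation to
$$\big(\mathbf Z\bar{\boldsymbol\xi}/\sqrt d+\sqrt{v\vee(1-\varepsilon)}\,\mathbf G,\ \mathbf F\boldsymbol\xi\big),$$
where $\mathbf G$ is an independent standard normal vector. This law has the required factor. ∎

*Proof of Theorem 4.* Choose $\lambda'<\Lambda$ and $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)^3\lambda'>\lambda$. Take $\ell$ from Lemma 7. Inside $S^c$, fix $K=\lfloor(n-s)/(\ell m)\rfloor$ disjoint groups of size $d=\ell m$.

Condition on $\mathbf A_S$. With probability tending to one, it has rank $s$ and $\|\mathbf A_S\|^2\le1/(1-\varepsilon)$. Let $[\mathbf O_1,\mathbf O_2]$ be an orthogonal matrix whose first $s$ columns span the range of $\mathbf A_S$. Then $\mathbf O_1\mathbf O_1^\top\succeq(1-\varepsilon)\mathbf A_S\mathbf A_S^\top$.

For each group $T$,
$$\mathbf A_T\mathbf x_T=\sqrt\ell\,\mathbf O_1\mathbf Z\mathbf x_T/\sqrt d+\mathbf O_2\mathbf F\mathbf x_T,$$
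where $\mathbf Z=\sqrt m\,\mathbf O_1^\top\mathbf A_T$ is standard Gaussian and independent of $\mathbf F=\mathbf O_2^\top\mathbf A_T$. By Lemma 7, the law of $\mathbf A_T\mathbf x_T$ given $\mathbf A$ is within mean total variation $o(1)$ of a law with the factor $\mathbf A_S\mathbf G$. Here $\mathbf G\sim\mathcal N(0,v\mathbf I_s)$ and $v=(1-\varepsilon)^2\ell$.

Take $\delta$ from Lemma 5 for $(s,v,\lambda')$. By Markov's inequality, with probability tending to one at least $(1-\varepsilon)K$ groups have distance at most $\delta$. Since $K\to\infty$, Lemma 5 eventually gives
$$\Delta(\mathbf A,S)^2\le e^{-\lambda'(1-\varepsilon)^3\ell K}\le e^{-\lambda n/m}.$$
Lemma 2 finishes the proof. ∎

## 5 Examples

**Linear responses.** Let $L=\sum_{i\in S}\theta_ix_i+\xi$, with all $\theta_i\ne0$ and independent noise $\xi$ of any law. For any zero $\zeta$ and any $j\in S$,
$$\mathbb E[e^{\zeta x_j}e^{iuL}]=M(\zeta+iu\theta_j)\,\mathbb Ee^{iu(L-\theta_jx_j)}.$$
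This is nonzero for small real $u\ne0$, so (2) holds.

**Uniform features.** Here $M(t)=\sinh(\sqrt3t)/(\sqrt3t)$. The best zero is $i\pi/\sqrt3$, and $\Lambda=\pi^2/3$. For a binary label, (2) holds if each $\mathbb P(L=1\mid x_j)$, $j\in S$, is monotone and not almost surely constant. Indeed, such a function has nonzero correlation with $\sin(\pi x_j/\sqrt3)$. This covers logistic and probit models.

**Nearly sparse features.** Let $x_1=\sqrt{1-\tau^2}\,\xi+\tau U$ with $0<\tau<1$. Here $\xi$ equals $\pm p^{-1/2}$ with probability $p/2$ each and is otherwise zero, and $U$ is an independent centred uniform variable of variance one. Solving $1-p+p\cosh t=0$ gives, for $p\le1/13$,
$$\Lambda=\min\Big\{\frac{p\,(\operatorname{arccosh}(1/p-1)+\pi)^2}{2(1-\tau^2)},\ \frac{\pi^2}{3\tau^2}\Big\}.$$
Sparsity thus lowers the exponent to order $p\log^2(1/p)$, through the second branch of $J$.

**Several sensors.** Suppose each sample is measured by one of $k$ fixed matrices. Stacking them only helps the analyst, so Theorem 3 applies with $km$ in place of $m$. At the other extreme, $\lceil n/m\rceil$ matrices can read the coordinate blocks in rotation. Hoeffding's inequality for $e^{\zeta x_j}\mathbf 1\{L\le r_k\}$ then shows that $O((n/m)\log n)$ samples suffice for a fixed response satisfying (2). The exponential cost comes from reusing one sensor.

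## 6 Discussion and Conclusions

The model-free guarantee of knockoffs can survive compression by a fixed matrix. For bounded i.i.d. features with a bounded density, however, it costs a number of samples exponential in the compression ratio, for most small supports and whatever the matrix. For Gaussian matrices, under the conditions of Proposition 1, one complex zero of the moment generating function determines both the optimal exponent and a statistic that attains it. For Gaussian features, no sample size suffices when the support has leverage $\|\mathbf P_{SS}\|\le1/2$ and $q<1/2$.

These results have limits. The features are i.i.d. with a known law, and the sample-size theorems keep the support size fixed. We have not determined whether a designed matrix can improve the constant $\Lambda$, or the exact exponent for responses that violate (2). The competing response in Lemma 2 depends on $\mathbf A$ and may use many features. Our lower bounds therefore do not cover guarantees restricted to sparse responses or averaged over a random matrix.
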